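\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\pairs}{\textnormal{PAIRS}}
\newcommand{\cons}{\textnormal{CONS}}
\newcommand{\dsc}{\textnormal{DIST}}
\newcommand{\OPT}{\textnormal{OPT}}
\DeclareMathOperator{\dist}{dist}

\title{Bridging Through Short Chains in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two objectives measure how well a participatory budget connects its voters.
PAIRS counts the pairs joined by one funded project, and CONS counts the pairs
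joined by a chain of any length. Both can be maximized in polynomial time on
voter--candidate interval (VCI) profiles. We ask which objectives between them
share this property. Fix any efficiently computable, nonnegative and
nonincreasing weight for the length of a shortest chain. Unless the resulting
objective is a nonnegative combination of PAIRS and CONS, maximizing it is
NP-hard, even on candidate-interval profiles with unit costs. We then count the
pairs joined by at most \(h\) projects. On a VCI instance \(I\) in which at most
\(k\) projects fit the budget, this count can be maximized in time
\(|I|^{O(\tau)}\), where \(\tau=1+\min\{\sqrt{(h-1)k},\,k/h\}\). Under the
Exponential Time Hypothesis, the exponent is optimal up to an absolute constant
factor for all \(h\) and \(k\). It peaks at order \(k^{2/3}\). On VCI profiles
the count also has a polynomial-time approximation scheme, with \(h\) in the
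input.
\end{abstract}

\section{Introduction}
In participatory budgeting (PB), residents vote on how to spend a public budget.
The funded projects also affect who meets whom. Two residents who use the same
library have a direct connection. A third resident, who shares a park with one
of them, has an indirect connection to the other.

\citet{dong_selecting_2025} formalize these connections for committee elections.
Their objective \pairs{} counts direct connections, and \cons{} counts
connections through chains of shared approvals. Both are NP-hard to maximize in
general and tractable on the one-dimensional voter--candidate interval (VCI)
domain. \citet{neoh2026} extend both tractability results to PB with arbitrary
costs. Their two dynamic programs are very similar: each sweeps the line and
remembers a constant number of quantities at its frontier.

The two objectives take opposite views of distance. \pairs{} gives no credit for
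a friend of a friend, while \cons{} gives a chain of fifty projects the same
credit as a shared library. A community may prefer something in between, such as
counting chains of two projects or discounting each further step. Since the same
kind of sweep handles both extremes, one might expect it to handle these choices
too. Which ways of valuing chain length remain tractable on the line, and how
does the difficulty change from one extreme to the other?

\subsection{Our Contribution}
In Section~\ref{sec:classification}, we classify the objectives that give each
connected pair a fixed nonincreasing weight of its distance. The nonnegative
combinations of \pairs{} and \cons{} can be maximized in polynomial time on VCI
profiles. All the others are NP-hard, already with unit costs and ballots that
are intervals of a project order. This covers every cutoff \(h\ge2\), geometric
discounting and inverse distance.

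In Section~\ref{sec:bounded}, we study \(\cons_h\), the number of pairs joined by
at most \(h\) projects. If at most \(k\) projects fit the budget, we maximize it
on VCI instances in time \(|I|^{O(\tau(h,k))}\), where
\[
 \tau(h,k)=1+\min\bigl\{\sqrt{(h-1)k},\ k/h\bigr\}.
\]
The exponent is constant at \(h=1\) and \(h=k\), the two cases of
\citet{neoh2026}. It has order \(\sqrt k\) at \(h=2\), rises to order \(k^{2/3}\)
near \(h=k^{1/3}\), and then falls. We prove a matching lower bound along this
whole curve under the Exponential Time Hypothesis. The reason for the shape is
that chains of bounded length let a one-dimensional election simulate a
three-dimensional grid. Finally, we show that on VCI instances a
\((1-\varepsilon)\)-approximation of \(\cons_h\) takes time
\(|I|^{O(1/\varepsilon)}\), whatever the value of \(h\).

\section{Related Work}
\paragraph{Interlacing Committees and Bridging.}
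The closest results are those of \citet{dong_selecting_2025} and
\citet{neoh2026}. We use the observation of the latter that a funded project can
be dropped when another funded project contains its interval.
\citet{dong_selecting_2025} suggest path length as a possible refinement of
\cons{}, but we know of no study of its complexity. \citet{bielous2026} refine
\cons{} through edge expansion and prove that this objective is NP-hard on
voter-interval profiles. Edge expansion is a minimum over cuts and lies outside
the family considered here.

\paragraph{Distance in Social Networks.}
Geometric discounting of indirect connections appears in the connections model
of \citet{jackson1996}, and inverse distance underlies the network efficiency of
\citet{latora2001}. \citet{veremyev2015} study how to reduce distance-based
connectivity by deleting vertices. We apply such measures to the network that an
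outcome creates.

\paragraph{Techniques.}
\citet{marx2014} use constraints on three-dimensional grids to obtain lower
bounds with exponent \(k^{2/3}\) for geometric problems in \(\mathbb R^3\). We
need grids with unequal sides, and obtain them from permutation routing
\citep{alon1994}. Our exact algorithm uses the shifting argument of
\citet{baker1994} and the idea of hitting all long paths with few vertices, as in
\citet{ullman1991}. For a different budgeted problem on a line, interval
multicover, \citet{alimi2026} also obtain NP-hardness and an approximation
scheme.

\section{Preliminaries}
For \(t\in\mathbb N\), write \([t]=\{1,\dots,t\}\).

\subsection{Participatory Budgeting (PB)}
An instance \(I=(P,A,b,c)\) has \(m\) projects \(P\), \(n\) voters with
individually listed ballots \(A_v\subseteq P\), a budget \(b\), and positive
rational costs \(c(p)\). Its encoding length is \(|I|\). The supporters of \(p\)
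form the set \(N_p\). An outcome \(W\subseteq P\) is \emph{feasible} if its total
cost is at most \(b\), and it \emph{covers} the voters who approve one of its
projects. We write \(k\) for the largest size of a feasible outcome.

The instance is \emph{VCI} if voters and projects can be assigned closed real
intervals so that approval coincides with intersection \citep{godziszewski2021}.
As \citet{neoh2026} note, such intervals can be found in polynomial time when
they exist \citep{muller1997}. The instance is \emph{candidate-interval} (CI) if
every ballot is an interval of a common project order \citep{elkind2015}. Every
CI instance is VCI.

\subsection{Distance-Based Bridging Objectives}
Two projects, possibly equal, are \emph{linked} if they have a common supporter.
A \emph{chain} between distinct voters \(u,v\) is a sequence of funded projects
in which consecutive projects are linked, \(u\) approves the first, and \(v\)
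approves the last. The distance \(\dist_W(u,v)\) is the least number of projects
in such a chain, or \(\infty\) if there is none.

\begin{definition}
A \emph{weight sequence} consists of rationals \(w(1)\ge w(2)\ge\dots\ge0\), with
\(w(t)\) computable in time polynomial in \(t\). Set \(w(\infty)=0\) and define
\[
 \dsc_w(W)=\sum_{\{u,v\}}w\bigl(\dist_W(u,v)\bigr),
\]
where the sum is over pairs of distinct voters. If \(w(t)=1\) for \(t\le h\) and
\(w(t)=0\) for \(t>h\), we denote this objective by \(\cons_h\).
\end{definition}

Thus \(\pairs=\cons_1\), and the all-ones sequence gives \cons{}. On feasible
outcomes, \(\cons_h=\cons\) whenever \(h\ge k\). An outcome can be optimal at both
extremes and poor in between.

\begin{example}
Take unit costs and budget \(k\). A \emph{path} has \(k\) projects with five
supporters each. Consecutive projects share one supporter, and there are no other
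overlaps. On separate voters, a \emph{star} has \(k\) projects, each approved by a
common central voter and one private voter. This profile is CI. The path is the
unique maximizer of \pairs{}. It is also the unique maximizer of \cons{}: it
connects all the voters it covers, each path project has at least three private
supporters, and a star project covers only two voters. Yet for \(h\ge2\), the
path has \(\cons_h\le4h(4k+1)\), while the star has \(\cons_h=\binom{k+1}2\).
\end{example}

\paragraph{Ordered outcomes.}
Our algorithms first discard projects with fewer than two supporters, which lie
on no shortest chain. Fix a VCI representation, and write \(p\prec q\) if both
endpoints of \(p\) are strictly smaller than the corresponding endpoints of
\(q\). Dropping a project whose interval lies inside that of another funded
project changes no distance. It therefore suffices to consider \emph{ordered}
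outcomes \(p_1\prec\dots\prec p_\ell\). An interval that meets \(p_i\) and \(p_j\)
meets every project between them, so each voter approves a consecutive block of
an ordered outcome.

\subsection{Complexity Assumptions}
Call a CNF formula \emph{sparse} if each clause has at most three literals and
each variable occurs at most three times. Its size \(s\) is its number of literal
occurrences. There is a linear-size reduction from 3-SAT to satisfiability of
sparse formulas \citep{tovey1984}. By the sparsification lemma, the Exponential
Time Hypothesis (ETH) therefore implies that, for some \(\delta>0\), this problem
has no \(O(2^{\delta s})\)-time algorithm \citep{ipz2001}.

\section{Classifying Distance-Based Objectives on Interval Profiles}
\label{sec:classification}
Each fixed weight sequence defines a decision problem.

\begin{tcolorbox}[title={Maximizing a distance-based objective (\(\dsc_w\)-DEC)}]
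\textbf{Input.} A PB instance \(I\) and a rational target \(\kappa\).
\tcblower
\textbf{Question.} Does some feasible outcome \(W\) have \(\dsc_w(W)\ge\kappa\)?
\end{tcolorbox}

\begin{theorem}\label{thm:dichotomy}
Fix a weight sequence \(w\). If \(w(2)=w(3)=\cdots\), then
\[
 \dsc_w=(w(1)-w(2))\,\pairs+w(2)\,\cons,
\]
and \(\dsc_w\)-DEC is solvable in polynomial time on VCI instances. Otherwise it
is NP-complete, even on unit-cost CI instances.
\end{theorem}
\begin{proof}[Proof sketch]
The first case combines the two sweeps of \citet{neoh2026}. In the second case,
choose \(h\ge2\) with \(w(h)>w(h+1)\). We arrange \(k\) groups of projects on a
line and force one choice from each group. Voters with long ballots link choices
up to \(D\) groups apart, so a chain of \(h\) projects travels at most
\(H=(h-1)D\) groups.

The choices now interact at three offsets. At offset \(1\), they determine whether
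voters between two groups are covered. At offset \(D\), they determine whether a
link exists. At offset \(H\), they determine which pairs fall just inside distance
\(h\). The first two interactions enforce equalities. The third produces a product
of arbitrary functions of two choices, and hence enforces arbitrary equations.
The three offsets serve as the axes of a grid, through which we route a formula.
Appendix~\ref{app:dichotomy} gives the full proof.
\end{proof}

\section{Computing Bridging with Bounded Chain Length}\label{sec:bounded}
We now consider \(\cons_h\), with \(h\) in the input. Let
\(W=\{p_1\prec\dots\prec p_\ell\}\), and put \(N_{p_0}=N_{p_{\ell+1}}=\emptyset\)
and \(n_0=0\). Define
\begin{equation}\label{eq:counts}
 a_j=|N_{p_j}\setminus N_{p_{j+1}}|,\qquad
 n_j=n_{j-1}+|N_{p_j}\setminus N_{p_{j-1}}|.
\end{equation}
Then \(a_j\) counts the voters whose last approved project in \(W\) is \(p_j\), and
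\(n_j\) counts those covered by \(p_1,\dots,p_j\). Let \(\nu(j)\) be the largest
index of a project linked to \(p_j\). Since ballots are consecutive, \(\nu\) is
nondecreasing, and \(p_j\) is linked to every \(p_i\) with \(j\le i\le\nu(j)\). Let
\(\rho=\nu^{h-1}\) be the \((h-1)\)-fold iterate.

\begin{lemma}\label{lem:formula}
Every ordered outcome has
\(\cons_h(W)=\sum_{j=1}^{\ell}a_jn_{\rho(j)}-\binom{n_\ell+1}2\).
\end{lemma}

Arbitrarily many funded projects can lie between \(p_j\) and \(p_{\rho(j)}\), even
for \(h=2\). A sweep from left to right may need to remember all of them. Our
algorithm builds the outcome in a different order.

\begin{theorem}\label{thm:exact}
Given a VCI instance \(I\) and an integer \(h\ge1\), a feasible outcome maximizing
\(\cons_h\) can be found in time \(|I|^{O(\tau(h,k))}\).
\end{theorem}
\begin{proof}[Proof sketch]
The map \(\nu\) turns each connected part of an optimal outcome into a rooted
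tree. We search for the outcome together with chains that certify the values of
\(\rho\), keeping only \(O(\tau)\) pieces in memory at a time. Two orders are
useful. One cuts the tree into slabs of height \(L\) and traverses each slab depth
first. It needs \(O(L+(h-1)k/L)\) pieces. The other visits levels by their depth
modulo \(h-1\). It needs \(O(1+k/h)\) pieces, because that many chains suffice to
certify every increase of \(\rho\) in the tree. Appendix~\ref{app:exact} gives the
full proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume ETH. There is an absolute constant \(\gamma>0\) such that, for all fixed
\(h,k\) with \(\gamma\tau(h,k)\ge1\), no algorithm maximizes \(\cons_h\) on unit-cost
CI instances with budget \(k\) in time \(O(|I|^{\gamma\tau(h,k)})\).
\end{theorem}

\paragraph{Where the exponent comes from.}
A budget of \(k\) lets the reduction of Theorem~\ref{thm:dichotomy} simulate a grid
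with sides of order \(\sqrt{k/h}\), \(h-1\) and \(\sqrt{k/h}\). The two terms in
\(\tau\) are the sizes of its cross-sections. The formula can be divided into as
many pieces as the smallest cross-section has vertices
(Appendix~\ref{app:lower}).

\subsection{Approximation}
The score \(\cons_h\) is an integer below \(n^2\). Theorem~\ref{thm:dichotomy} thus
excludes a fully polynomial approximation scheme for every fixed \(h\ge2\), unless
\(\mathrm P=\mathrm{NP}\). Any fixed accuracy is nevertheless attainable without
exceeding the budget.

\begin{theorem}\label{thm:ptas}
Given a VCI instance \(I\), an integer \(h\ge1\) and \(\varepsilon\in(0,1)\), a
feasible outcome whose \(\cons_h\) score is at least \(1-\varepsilon\) times the
optimum can be found in time \(|I|^{O(1/\varepsilon)}\).
\end{theorem}
\begin{proof}[Proof sketch]
We certify \(\rho\) only at sampled indices. The sample can be chosen so that it
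loses an \(\varepsilon\) fraction of the score and only \(O(1/\varepsilon)\)
certifying chains span any project. The search used for
Theorem~\ref{thm:exact} then needs \(O(1/\varepsilon)\) pieces of memory.
Appendix~\ref{app:ptas} gives the full proof.
\end{proof}

\section{Conclusion}
Unless \(\mathrm P=\mathrm{NP}\), the nonnegative combinations of PAIRS and CONS
are the only objectives \(\dsc_w\) that can be maximized in polynomial time on VCI
profiles. For a cutoff at \(h\) projects, we determine the optimal exponent up to a
constant factor under ETH and give an approximation scheme on this domain.

Our reductions produce CI profiles, and we leave open the classification for
voter-interval profiles with unit costs. Our approximation scheme concerns
cutoffs. Extending it to every weight sequence, or removing \(\varepsilon\) from
the exponent, would also be of interest.

\clearpage
\appendix
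\section{Omitted Proofs for the Classification}
\subsection{Proof of Theorem~\ref{thm:dichotomy}}\label{app:dichotomy}

\paragraph{The polynomial case.}
Suppose that an ordered outcome ends in \(p\), and that the supporters of \(p\) lie
in a component of \(t\) voters. Append \(q\succ p\). The supporters of \(q\) who are
already covered are exactly \(N_p\cap N_q\). With \(z=|N_q\setminus N_p|\),
\pairs{} increases by \(\binom z2+z|N_p\cap N_q|\). If \(p\) and \(q\) are linked,
\cons{} increases by \(\binom z2+zt\) and the last component has size \(t+z\).
Otherwise \cons{} increases by \(\binom z2\) and the last component has size \(z\).
A dynamic program can thus compute the minimum cost for each of the polynomially
many tuples \((p,t,\pairs,\cons)\), and choose the best affordable one.

\paragraph{Hardness.}
Membership in NP is immediate. Fix \(h\ge2\) with \(w(h)>w(h+1)\). We pass through
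the following problem.

\begin{tcolorbox}[title={Offset system for \(h\)}]
\textbf{Input.} Positive integers \(d,K,Q\), with \(e=(h-1)d\), and variables
\(z_0,\dots,z_{K-1}\) over \([Q]\). A set of constraints of three kinds:
\emph{short equalities} \(z_i=z_{i+1}\), \emph{long equalities} \(z_i=z_{i+d}\), and,
for each \(i\), at most one \emph{equation} \(f_i(z_i)=g_i(z_{i+e})\), where
\(f_i,g_i\colon[Q]\to\{0,\dots,Q\}\).
\tcblower
\textbf{Question.} Can all the constraints be satisfied?
\end{tcolorbox}

\begin{lemma}\label{lem:routing}
Given a sparse formula of size \(s\) and integers \(d,r\) with
\(1\le r\le\min\{d,h-1\}\), one can construct an equisatisfiable offset system with
this \(d\), with \(K\le5de\) and with \(Q=4^{\lceil s/(dr)\rceil+2}\), in time
polynomial in \(s\), \(K\) and \(Q\).
\end{lemma}
\begin{proof}
We use the standard three-phase routing of the \(d\times r\) grid graph
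\citep[see][]{alon1994}. There is a fixed sequence of \(R=2d+r\) matchings such
that any permutation of the vertices can be carried out by swapping, in round
\(y\), along some edges of the \(y\)th matching. Indeed, by K\"onig's edge-colouring
theorem the permutation factors into permutations within rows, columns and rows.
Each factor is carried out by odd--even transposition sort, whose matchings do
not depend on the permutation. The swaps can be found in polynomial time.

Let \(\beta=\lceil s/(dr)\rceil+2\). Create a token for each literal occurrence,
and add dummy tokens until there are \(\beta dr\). Choose an initial placement with
\(\beta\) tokens per vertex that keeps the occurrences in each clause together. To
do so, assign clauses to a vertex until it holds at least \(\beta-2\) occurrences,
continue with the next vertex, and finally fill up with dummies. In the same way,
choose a final placement that keeps the occurrences of each variable together.

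The tokens are the edges of a \(\beta\)-regular bipartite multigraph between initial
and final vertices. Split it into \(\beta\) perfect matchings, and route these
permutations simultaneously. Every vertex then holds \(\beta\) tokens after every
round. A \emph{block} of round \(y\) is an edge of the \(y\)th matching or an
unmatched vertex. It holds the same tokens before and after that round.

For \(0\le x<d\), \(0\le u<r\) and \(0\le y\le R+1\), let the variable with index
\(x+du+ey\) represent vertex \((x,u)\) in layer \(y\). These indices are distinct
because \(dr\le e\). Take \(K=(R+2)e\le5de\), leaving the other variables
unconstrained. For \(y\in[R]\), a value encodes one bit for each token in the
vertex's block of round \(y\). This needs at most \(2\beta\) bits, and surplus bits
are ignored. The two variables of a matched pair use the same encoding and are
joined by a short or long equality.

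For \(1\le y<R\), the equation between layers \(y\) and \(y+1\) at a vertex says that
both values give the same bits to the tokens at that vertex after round \(y\).
Read the bit of an occurrence as the truth value of its variable. The equation
between layers \(0\) and \(1\) has \(f=0\), and its \(g\) vanishes exactly when the
clauses initially at the vertex are satisfied. The equation between layers \(R\)
and \(R+1\) has \(g=0\), and its \(f\) vanishes exactly when each variable finally at
the vertex has equal bits on all its occurrences.

In a solution, every token keeps its bit through all the rounds, so the bits form
a satisfying assignment. Conversely, a satisfying assignment supplies bits that
meet every constraint.
\end{proof}

\begin{lemma}\label{lem:election}
From an offset system one can construct, in time polynomial in \(d\), \(K\) and
\(Q\), a unit-cost CI instance and a target \(\kappa\) such that some feasible
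outcome has \(\dsc_w\ge\kappa\) if and only if the system is satisfiable. For
\(\cons_h\), the budget can be any given integer \(k\ge13(K+e)\), and the time is
\((kQ)^{O(1)}\) with an absolute exponent.
\end{lemma}

Taking \(d=s\) and \(r=1\) in Lemma~\ref{lem:routing} gives \(Q=64\) and
\(K\le5(h-1)s^2\). The two lemmas therefore prove the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:election}]
Scale \(w\) so that \(w(1)=1\), and let \(\eta=w(h)-w(h+1)\in(0,1]\).

\medskip\noindent\textbf{Projects.}
Let \(\sigma=K\) in general, and \(\sigma=3\) for \(\cons_h\). Put
\[
 \lambda=4\sigma+1,\qquad D=\lambda d,\qquad H=\lambda e=(h-1)D.
\]
The budget is \(k=\lambda(K+e)\), or the given larger value. At each
\emph{position} \(j\in\{0,\dots,k-1\}\) there is a group of projects
\(p_{j,1},\dots,p_{j,Q}\). Order all projects lexicographically, and write
\([p,q]\) for an interval of this order.

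For \(0\le i<K\), \emph{cell} \(i\) consists of the positions
\(\lambda i,\dots,\lambda i+\lambda-1\). After its first position come \(\sigma\)
\emph{slots} of four positions each, numbered from zero. Positions \(j,j+1\) are
\emph{tied} if they lie in one cell, or in consecutive cells joined by a short
equality. Position \(\lambda i\) is \emph{guarded} if \(z_i=z_{i+d}\) is a long
equality.

Equation \(i\) uses the same slot in cells \(i\) and \(i+e\). This is slot \(i\) in
general, and slot \(\lfloor i/e\rfloor\bmod3\) for \(\cons_h\). No slot of a cell is
used twice. Let \(\Lambda=\lceil(k^2+3)/\eta\rceil\), and define
\[
 E(\alpha)=Q(\alpha-1),\qquad
 \hat f_i=f_i-f_i(1)+E,\qquad \hat g_i=g_i-g_i(1)+E.
\]
We attach a function \(\Phi_j\) on \([Q]\) to each integer \(j\). The four positions
used by equation \(i\) receive
\[
 (2\Lambda\hat f_i,\ 2\Lambda E,\ 0,\ 0)\ \text{ in cell }i,
 \qquad
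 (\hat g_i,\ E,\ \hat g_i,\ 0)\ \text{ in cell }i+e.
\]
All other \(\Phi_j\) are zero. Each \(\Phi_j\) is integer-valued and nondecreasing,
with \(\Phi_j(1)=0\).

\medskip\noindent\textbf{Voters.}
For \(\alpha\in[Q-1]\), let \(S_{j,\alpha}=[p_{j,\alpha+1},p_{j+1,\alpha}]\). The
integers \(B\) and \(G\) are chosen at the end.
\begin{itemize}
\item \emph{Anchors.} At each position divisible by \(\lambda\), there are \(G^2\)
voters who approve the whole group.
\item \emph{Heavy voters.} At each other position, \(G\) voters approve the whole
group. For all \(j\) and \(\alpha\), a further \(G(\Phi_j(\alpha+1)-\Phi_j(\alpha))\)
voters have ballot \(S_{j,\alpha}\). Write \(TG\) for the number of heavy voters.
\item \emph{Light voters.} For tied positions \(j,j+1\) and each \(\alpha\in[Q-1]\),
there are \(B\) \emph{tie voters} with ballot \(S_{j,\alpha}\). For guarded \(j\) and
each \(\alpha\in[Q]\), one \emph{link voter} has ballot
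\([p_{j,\alpha},p_{j+D,\alpha}]\). For every other \(j<k-D\), one link voter has
ballot \([p_{j,1},p_{j+D,Q}]\). Below we add \emph{correction voters}, who approve
one project each.
\end{itemize}
Every ballot is an interval, so the instance is CI.

An outcome is \emph{regular} if it has exactly one project \(p_{j,x_j}\) at each
position, and \(x_{j+D}\le x_j\) for every guarded \(j\). A regular outcome is
\emph{consistent} if \(x_j=x_{j+1}\) at all tied positions and \(x_j=x_{j+D}\) at all
guarded positions. Consistent outcomes encode precisely the assignments that
satisfy the equalities, with \(z_i=x_{\lambda i}\).

Put \(\omega(t)=w(1+\lceil t/D\rceil)\) for \(t\ge0\). Linked projects are at most
\(D\) positions apart. Hence, if the funded projects approved by two voters have
minimum separation \(t\), the pair contributes at most \(\omega(t)\). In a regular
outcome it contributes exactly \(\omega(t)\), because the link voters link any two
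funded projects at most \(D\) positions apart. Note that \(\omega(t)\ge\eta\) for
\(t\le H\), that \(\omega(H)-\omega(H+1)=\eta\), and that \(\omega(t)=\omega(t+1)\)
unless \(D\) divides \(t\).

\medskip\noindent\textbf{Anchor--anchor and anchor--heavy pairs.}
Bound the contribution of each such pair by \(\omega(t)\), where \(t\) is the minimum
separation of the positions on the two ballots. Let \(\kappa_0\) be the sum of
these bounds. A heavy ballot \(S_{j,\alpha}\) has neither \(j\) nor \(j+1\) divisible
by \(\lambda\), so \(\omega(|i-j|)=\omega(|i-j-1|)\) for every anchor position \(i\). A
consistent outcome contains a project of this ballot, and so attains \(\kappa_0\).

A feasible outcome that is not regular attains at most \(\kappa_0-\eta G^3\),
provided that \(G\ge3\). If it misses a group, the voters who approve just that
group are uncovered. This loses at least \(\binom{G^2}2\ge G^3\) at an anchor
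position, and at least \(\eta G^3\) elsewhere. If it misses no group, it has one
project per position, and \(x_{j+D}>x_j\) for some guarded \(j\). The funded projects
at \(j\) and \(j+D\) are then not linked. A chain of at most \(h\) projects from
position \(j\) to position \(j+H<k\) would have to advance by \(D\) at every step. The
anchors at these two positions thus lose at least \(\eta G^4\).

\medskip\noindent\textbf{Heavy--heavy pairs.}
Consider a consistent outcome. Abbreviate \(\Phi_j(x_j)\) to \(\Phi_j\), and let
\(\phi_j=\Phi_j-\Phi_{j-1}\). The ballot \(S_{j,\alpha}\) of a heavy voter contains
exactly one funded project. It is at position \(j\) if \(\alpha<x_j\), and at \(j+1\)
otherwise. So position \(j\) has \(G(t_j+\phi_j)\) heavy voters, where \(t_j\) does not
depend on the outcome. The heavy--heavy pairs contribute
\[
 \frac{G^2}2\sum_{i,j}\omega(|i-j|)(t_i+\phi_i)(t_j+\phi_j)-\frac{TG}2.
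\]
Call an expression \emph{separable} if it is a sum of functions of single choices
\(x_j\). The terms containing \(t_i\) or \(t_j\) are separable. For the rest, use
\(\sum_j\phi_j=0\) to obtain, for every \(t\ge0\),
\[
 \frac12\sum_{|i-j|\le t}\phi_i\phi_j
 =-\sum_{j>i+t}\phi_i\phi_j
 =\sum_i\phi_i\Phi_{i+t}
 =\sum_j\Phi_j(\Phi_{j+t}-\Phi_{j+t+1}).
\]
On \(\{0,\dots,k\}\), the function \(\omega\) is a combination of such cutoffs and a
constant, and the constant contributes zero. Hence
\begin{equation}\label{eq:parts}
 \frac12\sum_{i,j}\omega(|i-j|)\phi_i\phi_j
 =\sum_{t\ge0}\bigl(\omega(t)-\omega(t+1)\bigr)
   \sum_j\Phi_j(\Phi_{j+t}-\Phi_{j+t+1}).
\end{equation}
The term \(t=0\) is separable, since each nonzero product lies within one cell. For
\(t>0\), only multiples of \(D\) matter. As \(\Phi\) vanishes on the fourth position
of every slot, a nonzero product then involves equally numbered slots of two
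different cells. These slots belong to the same equation. In the general case,
this is because each equation has its own slot number. For \(\cons_h\), only \(t=H\)
matters. With \(y=\lfloor i/e\rfloor\), cell \(i\) can use only slots \(y-1\) and \(y\)
modulo three, and cell \(i+e\) only slots \(y\) and \(y+1\). The common slot is that of
equation \(i\).

The contribution of equation \(i\) to the terms \(t>0\) of \eqref{eq:parts} is
therefore
\[
 2\eta\Lambda\,(\hat f_i-E)(z_i)\cdot(\hat g_i-E)(z_{i+e})
 =2\eta\Lambda\bigl(f_i(z_i)-f_i(1)\bigr)\bigl(g_i(z_{i+e})-g_i(1)\bigr).
\]
Up to separable terms, this equals \(-\eta\Lambda(f_i(z_i)-g_i(z_{i+e}))^2\). Let
\(V\) be the sum of these squares over all equations. In a consistent outcome, the
heavy--heavy pairs thus contribute
\begin{equation}\label{eq:heavy}
 G^2\Bigl(\sum_jU_j(x_j)-\eta\Lambda V\Bigr)-\frac{TG}2.
\end{equation}
The functions \(U_j\) are polynomially bounded and computable in polynomial time.
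Neither they nor \(T\) depend on \(B\) or \(G\).

\medskip\noindent\textbf{Anchor--light pairs.}
Consider any regular outcome. With \(i\) ranging over the anchor positions, let
\[
 v_j=\sum_i\omega(|i-j|),\qquad
 o_j=\sum_i\min\{\omega(|i-j|),\omega(|i-j-1|)\}.
\]
Then \(\eta\le o_j\le v_j\le k\). A voter who approves a funded project only at
position \(j\) contributes \(G^2v_j\) with the anchors. A voter who does so at \(j\)
and \(j+1\) contributes \(G^2(v_j+v_{j+1}-o_j)\). The number of ballots
\(S_{j,\alpha}\) containing both funded projects is
\[
 \max\{x_j-x_{j+1},0\}=\tfrac12|x_j-x_{j+1}|+\tfrac12(x_j-x_{j+1}).
\]
A link voter starting at \(j\) approves all funded projects strictly between \(j\)
and \(j+D\). Its distance to any given anchor depends on at most one of \(x_j\) and
\(x_{j+D}\), so its contribution is separable. The tie and link voters together
contribute \(G^2(\sum_jU'_j(x_j)-BY)\), where
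\[
 Y=\sum_{j,j+1\text{ tied}}\frac{o_j}2|x_j-x_{j+1}|
   +\sum_{j\text{ guarded}}(x_j-x_{j+D}).
\]
The second sum is separable, and we have compensated for it in the functions
\(U'_j\). These functions do not depend on \(G\). We have \(Y=0\) for consistent
outcomes and \(Y\ge\eta/2\) for all other regular outcomes.

Let \(C=\max_{j,\alpha}(U_j(\alpha)+U'_j(\alpha))\). Give each \(p_{j,\alpha}\) exactly
\(\lfloor(C-U_j(\alpha)-U'_j(\alpha))/v_j\rfloor\) correction voters. Rounding loses
less than \(v_j\le k\) per position. In a regular outcome, all anchor--light pairs
now contribute
\begin{equation}\label{eq:light}
 G^2\Bigl(kC-\sum_jU_j(x_j)-BY-\theta\Bigr)
 \qquad\text{for some }\theta\in[0,k^2].
\end{equation}

\medskip\noindent\textbf{Choosing the parameters.}
First choose the least integer \(B\) with
\[
 B\eta/2>T^2+\sum_j\max_\alpha|U_j(\alpha)|+k^2+2.
\]
This fixes \(C\) and the number \(L\) of light voters. Then choose the least integer
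\(G\ge\max\{3,T\}\) with
\[
 L(L+TG)\le G^2\qquad\text{and}\qquad \eta G>kL+T^2+k|C|+k^2+2.
\]
All these numbers are bounded by a fixed polynomial in \(k\), \(Q\) and \(1/\eta\), and
\(\eta=1\) for \(\cons_h\). The light--light and light--heavy pairs contribute at
most \(G^2\). Set
\[
 \kappa=\kappa_0+G^2(kC-k^2-1).
\]

\medskip\noindent\textbf{Correctness.}
A feasible outcome that is not regular scores at most
\[
 \kappa_0-\eta G^3+G^2(kL+T^2+1)<\kappa.
\]
By \eqref{eq:light}, a regular outcome that is not consistent scores at most
\[
 \kappa_0+G^2\Bigl(kC+\sum_j\max_\alpha|U_j(\alpha)|-B\eta/2+T^2+1\Bigr)<\kappa.
\]
By \eqref{eq:heavy} and \eqref{eq:light}, a consistent outcome scores within \(G^2\)
of \(\kappa_0+G^2(kC-\eta\Lambda V-\theta)\). Its score is at least \(\kappa\) if
\(V=0\). If \(V\ge1\), its score is below \(\kappa\), because \(\eta\Lambda\ge k^2+3\).
Finally, \(V=0\) holds exactly when the encoded assignment satisfies every
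equation.
\end{proof}

\section{Omitted Proofs for Bounded Chain Length}
\subsection{Proof of Lemma~\ref{lem:formula}}
Two covered voters whose approved blocks intersect have distance one. Otherwise,
suppose that the block of \(u\) ends at \(j\) and the block of \(v\) begins at \(i>j\).
The \(t\)th project of a chain starting at \(u\) has index at most \(\nu^{t-1}(j)\).
Every index from \(j\) up to this bound can be reached with at most \(t\) projects.
Thus \(\dist_W(u,v)>h\) exactly when \(i>\rho(j)\). It follows that
\[
 \cons_h(W)=\binom{n_\ell}2-\sum_ja_j\bigl(n_\ell-n_{\rho(j)}\bigr),
\]
and the lemma follows from \(\sum_ja_j=n_\ell\). \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
If \(h=1\) or \(h>k\), the objective is \pairs{} or \cons{}. We therefore assume that
\(2\le h\le k\), and that the optimum is positive.

\paragraph{Certificates.}
A \emph{certificate} is an array of \(\ell\le m\) project records followed by at
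most \(2m^2\) walk records, in which every record passes the test below.
\begin{itemize}
\item A \emph{walk record} contains a walk number in \([m]\), an index
\(j\in[\ell]\), which it \emph{names}, and a project. This project must be the one in
project record \(j\). If the preceding record is a walk record, its walk number must
be no larger. If the two numbers are equal, the two projects must be linked.
\item \emph{Project record} \(j\) contains a project \(p_j\), integers
\(n_j,y_j\in\{0,\dots,n\}\), and possibly a \emph{reference} \((r,t,t')\). It must
satisfy \(p_{j-1}\prec p_j\) if \(j>1\), and the recurrence for \(n_j\) in
\eqref{eq:counts}. Without a reference, it must have \(y_j=y_{j-1}\), where \(y_0=0\).
With a reference, it must have \(y_j=n_r\) and \(t\le t'\le t+h-1\), and the records
at positions \(t,t'\) must be walk records with equal walk numbers that name \(j\)
and \(r\), respectively.
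\end{itemize}
The cost of the certificate is that of \(W=\{p_1,\dots,p_\ell\}\), and its
\emph{value} is \(\sum_ja_jy_j-\binom{n_\ell+1}2\).

A reference forces \(r\le\rho(j)\). Since \(\rho\) is nondecreasing, we have
\(y_j\le n_{\rho(j)}\) for all \(j\). By Lemma~\ref{lem:formula}, the value is at most
\(\cons_h(W)\). Call \(j\) a \emph{corner} if \(j=1\) or \(\rho(j)>\rho(j-1)\). The value
equals \(\cons_h(W)\) if every corner has a reference and all references have
\(r=\rho(j)\).

A walk record \emph{consults} its predecessor and the project record it names.
Project record \(j\) consults the project records \(j\pm1\), where they exist, and the
three records in its reference. A record and the at most five records it consults
determine its test and its term in the value. We assign the term
\(-\binom{n_\ell+1}2\) to record \(\ell\).

Two records are \emph{neighbours} if they are consecutive in the array or one
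consults the other. Suppose that the records are written one at a time in some
order. A written record is \emph{open} while it has an unwritten neighbour. The
certificate has \emph{width} at most \(\psi\) if, in some order, at most \(\psi\)
records are open at any time.

\begin{lemma}\label{lem:search}
For an integer \(\psi\ge1\), one can find in time \(|I|^{O(\psi)}\) a feasible outcome
whose \(\cons_h\) score is at least the value of every certificate of cost at most
\(b\) and width at most \(\psi\).
\end{lemma}
\begin{proof}
Try all lengths for the two parts of the array. A state has three components. The
first is the set of written positions, which must be a union of at most \(\psi\)
intervals. The second is a memory of at most \(6\psi+1\) written records, each with
its position and a flag saying whether it has been tested. The third is the sum
of the terms of the tested records. There are \(|I|^{O(\psi)}\) states.

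There are three kinds of transition. We may write any record at an unwritten
position and put it in memory, paying its project's cost if it is a project
record. We may test an untested record if it and all the records it consults are
in memory and it passes; this adds its term to the sum. We may remove a tested
record from memory. The state graph is acyclic. A path from the empty state to a
state with everything written and an empty memory describes a certificate, with
the correct cost and value. Compute cheapest paths, and return the outcome of
largest value within the budget, or the empty outcome if there is none.

Now take a certificate of width at most \(\psi\) and follow its order. Until the
array is complete, each maximal written interval contains an open record, so
there are at most \(\psi\) intervals. Keep in memory the open records and the written
records that they consult. This takes at most \(6\psi\) places. When a new record is
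written, each written record that it consults was open and is in memory. We can
therefore test every record as soon as it is written and not open, and then remove
the records that are no longer needed. Hence the certificate corresponds to a
path.
\end{proof}

It remains to give each nonempty feasible ordered outcome \(W\) a certificate of
value \(\cons_h(W)\) and width \(O(\tau(h,k))\).

\paragraph{The trees.}
Call an index \(j\) a root if \(\nu(j)=j\), and otherwise let \(\nu(j)\) be its parent.
Since \(\nu\) is nondecreasing and \(\nu(j)\ge j\), each tree occupies an interval of
indices that ends at its root. Within a tree, depth is nonincreasing in the index.
Thus every level is an interval. Consecutive indices of a tree either share a
level, or are the last node of one level and the first node of the level above.

We treat the trees from left to right, list their walks in the same order, and
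finish each tree before starting the next. Each walk stays in one tree. The array
adjacencies between different trees, and between the two parts of the array, keep
only \(O(1)\) further records open. We ignore them and give two constructions for a
single tree, which has at most \(k\) nodes.

\paragraph{Traversing slabs.}
Let \(L=\lceil\sqrt{(h-1)k}\rceil\ge h-1\). For an offset \(o\in[L]\), cut the depths
into \emph{slabs} \([o+iL,o+(i+1)L)\), \(i\in\mathbb Z\). The last \(h-1\) depths of a
slab form its \emph{band}. Each node lies in a band for \(h-1\) of the \(L\) offsets.
Choose an offset for which all bands together hold at most \((h-1)k/L\le L\) nodes.

Give every node \(j\) a reference along its own walk
\(j,\nu(j),\dots,\nu^{h-1}(j)\). Write the slabs from the root downwards. Within a
slab, follow the preorder of the tree, with children taken by increasing index.
Write the walk of each node immediately after the node, and list the walks in this
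order. All nodes named by a walk are written before it, so only the most recent
walk record can be open.

Since \(\nu\) is nondecreasing, the preorder visits each level from left to right.
Consider an open node \(i\) outside the bands. It lies in the current slab, because
all its neighbours belong to nodes of its own slab or an earlier one. If \(i-1\) or
\(i+1\) is unwritten, then \(i\) is the first or the last written node of its level.
Otherwise, some node in the subtree of \(i\) and in the same slab is unwritten or has
an unfinished walk. The traversal is then still in the subtree of \(i\), so \(i\) is
the last written node of its level. The width is at most \(3L+O(1)\).

\paragraph{Traversing residue classes.}
Let \(s=\lfloor h/2\rfloor\). A \emph{checkpoint} is the root, or a node whose depth
is divisible by \(s\) and which has a descendant \(s\) levels below it. Each checkpoint
of the second kind starts a downward path of \(s\) nodes, and these paths are
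disjoint. There are thus at most \(1+k/s=O(k/h)\) checkpoints.

For a checkpoint \(u\), let \(u_i\) be its smallest descendant \(i\) levels below, with
\(u_0=u\). Whenever \(u_{i+1}\) exists, we have \(u_{i+1}<u_i\le\nu(u_{i+1})\), so the
two projects are linked. The walk of \(u\) passes upwards through the existing \(u_i\)
with \(i\le h-1\). It then follows parents from \(u\) for \(h-1\) steps, stopping
earlier if it reaches the root. It has one record on each of at most \(2h-1\)
consecutive levels.

These walks provide a reference for every corner \(j\). If \(j\) has depth at most
\(h-1\), let \(u\) be the root. Otherwise, one of its ancestors at distances
\(s,\dots,2s-1\) is a checkpoint \(u\). In both cases, \(u=\nu^i(j)\) lies \(i\le h-1\)
levels above \(j\). All descendants of \(u\) on the level of \(j\) have the same image
under \(\rho\). A corner is the smallest index with its image, so \(j=u_i\). The walk of
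\(u\) therefore reaches \(\rho(j)=\nu^{h-1-i}(u)\) at most \(h-1\) steps after \(j\). We
give references to the corners only.

\emph{Mark} all walk records, the nodes they name, and the first and last node of
every level. The \emph{phase} of a record is the depth of its node modulo \(h-1\). A
phase contains at most three records of each walk and at most \(1+k/(h-1)\) levels.
Hence it has \(O(k/h)\) marked records. Write the phases in the order
\(0,\dots,h-2\). In each phase, write the marked records first, and then the others
from left to right.

An unmarked node has only two neighbours, both on its own level. So at most one
unmarked node is open at a time. A corner \(j\) has the same phase as \(\rho(j)\),
unless \(\rho(j)\) is the root, which has phase zero. Thus, except where one walk ends
and the next begins, the phases of neighbours differ by at most one, or one of them
is zero. Every open marked record is therefore an end of a walk, or belongs to phase
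zero, the previous phase or the current phase. The width is \(O(k/h)\).

\paragraph{Runtime.}
The better construction gives an optimal ordered outcome a certificate of full value
and width \(O(\tau(h,k))\). Lemma~\ref{lem:search} finds an optimal outcome in time
\(|I|^{O(\tau(h,k))}\). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Write \(\tau=\tau(h,k)\). We will choose \(\gamma\le1/79\), so that \(\gamma\tau\ge1\)
implies \(h\ge2\) and \(k\ge78h\). Set
\[
 d=\Bigl\lfloor\sqrt{k/(78(h-1))}\Bigr\rfloor\ge1,\qquad r=\min\{d,h-1\}.
\]
Then \(dr=\min\{d^2,(h-1)d\}=\Omega(\tau)\), with an absolute constant. Apply
Lemma~\ref{lem:routing} to a sparse formula of size \(s\). The resulting system has
\(13(K+e)\le78de\le k\), so Lemma~\ref{lem:election} gives an equivalent unit-cost CI
instance with budget \(k\).

For fixed \(h\) and \(k\), this instance has size \(O(2^{c_0s/\tau})\), where \(c_0\) is an
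absolute constant. Its construction takes the same time up to a polynomial in \(s\).
Since \(1/\tau\le\gamma\), an \(O(|I|^{\gamma\tau})\)-time algorithm would decide the
formula in time \(2^{c_0\gamma s}s^{O(1)}\). This contradicts ETH if
\(\gamma<\delta/c_0\). \qed

\subsection{Proof of Theorem~\ref{thm:ptas}}\label{app:ptas}
As before, assume that \(2\le h\le k\) and that the optimum \(\OPT\) is positive. Fix an
optimal ordered outcome. We give it a certificate of width \(O(1/\varepsilon)\) and
value at least \((1-4\varepsilon)\OPT\). The theorem then follows from
Lemma~\ref{lem:search} after dividing \(\varepsilon\) by four.

\paragraph{Blocks.}
For \(x\in[n_\ell]\), let \(j(x)\) be the least \(j\) with \(a_1+\dots+a_j\ge x\), and put
\(R(x)=n_{\rho(j(x))}\). The function \(R\) is nondecreasing, and
\(x\le n_{j(x)}\le R(x)\). Lemma~\ref{lem:formula} gives
\[
 \OPT=\sum_{x=1}^{n_\ell}\bigl(R(x)-x\bigr).
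\]
Partition \([n_\ell]\) into blocks \(J_t=\{x_t,\dots,R(x_t)\}\), where \(x_1=1\) and
\(x_{t+1}=R(x_t)+1\). Let \(s_t=|J_t|\), with \(s_t=0\) beyond the last block. By
monotonicity,
\begin{equation}\label{eq:blocks}
 \max J_t\le R(x)\le\max J_t+s_{t+1}\qquad\text{for }x\in J_t.
\end{equation}
In particular, \(\OPT\ge\sum_t\binom{s_t}2\). Every project has at least two
supporters, so also \(\OPT\ge n_\ell/2\). Hence
\(\sum_ts_t^2=2\sum_t\binom{s_t}2+n_\ell\le4\OPT\).

\paragraph{Value.}
Sample every \(\lceil\varepsilon s_t\rceil\)th element of \(J_t\), starting with \(x_t\).
Each block has at most \(\lceil1/\varepsilon\rceil\) samples. Give a reference to
exactly the indices \(j=j(x)\) with \(x\) sampled, each along its own walk
\(j,\nu(j),\dots,\nu^{h-1}(j)\).

If \(x^-\) is the last sample not exceeding \(x\), then \(y_{j(x)}\ge R(x^-)\). The value
of the certificate thus falls short of \(\OPT\) by at most
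\(\sum_x(R(x)-R(x^-))\). Within \(J_t\), each run of unsampled elements has length less
than \(\varepsilon s_t\). By \eqref{eq:blocks}, \(R\) increases by at most \(s_{t+1}\)
over the whole block. The loss is therefore at most
\[
 \varepsilon\sum_ts_ts_{t+1}\le\varepsilon\sum_ts_t^2\le4\varepsilon\OPT.
\]

\paragraph{Width.}
The walk for a sample \(x\) \emph{spans} index \(i\) if \(j(x)\le i\le\rho(j(x))\). In that
case \(x\le n_i\le R(x)\). By \eqref{eq:blocks}, \(x\) lies in the block containing
\(n_i\) or in the preceding block. So at most \(2\lceil1/\varepsilon\rceil\) walks span
any index.

List the walks by their starting indices. Write the project records from left to
right, following each by the walk records that name it, in array order. Suppose that
\(i\) is the last project record written. Each walk spanning \(i\) accounts for at most
three open records: its starting project record, its first record and its most
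recently written record. The only other records that can be open are project record
\(i\), the first walk record of the array, and the record preceding the first walk
that has not been started. The width is \(O(1/\varepsilon)\). \qed

\end{document}
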